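\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bH}{\mathbf{H}}

\title{A Short Proof of Acceleration for Stochastic Heavy Ball\\ under Anisotropic Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pan, Liu, Wang and Zhang proved that the stochastic heavy ball method with step decay has an accelerated bias term and a near-optimal variance term on quadratic objectives. Their proof rests on a long study of products of non-commuting matrices. We give a self-contained proof of about two pages that uses only scalar inequalities. The key is a quadratic form in two consecutive iterates. Each noiseless step multiplies it by the momentum factor, and lowering the learning rate cannot increase it. The form need not be positive, so one argument covers both real and complex characteristic roots. We recover the theorem under its original hypotheses, with a bias term smaller by a factor of order $\kappa^2$ and a variance term with one logarithmic factor in place of four.
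\end{abstract}

\section{Introduction}

Large models are commonly trained by stochastic gradient descent (SGD) with two additions: heavy-ball momentum \citep{polyak} and a decaying learning rate. On a quadratic objective, the noiseless error of this stochastic heavy ball (SHB) method along a Hessian eigenvector with eigenvalue $\lambda$ obeys
\[
x_{t+1}=(1+\beta-\eta_t\lambda)\,x_t-\beta x_{t-1},
\]
where $\beta$ is the momentum factor and $\eta_t$ is the learning rate. For $\beta=0$ the solution is a product of numbers, and for constant $\eta_t$ it comes from a power of one matrix. With both additions it comes from a product of $2\times2$ matrices that do not commute.

\citet{pan2024} overcame this difficulty for step decay. Under anisotropic gradient noise, they showed that $T$ iterations with batch size $M$ in dimension $d$ give a bias of order $\exp(-\tilde\Omega(T/\sqrt\kappa))$ and a variance of order $\tilde{\mathcal O}(d\sigma^2/(MT))$, where $\kappa$ is the condition number. They also showed that SGD with learning rates at most $2/L$ can need $\Omega(\kappa)$ iterations at any batch size. Their proof of the upper bound takes eleven lemmas, and treats matrices with real and with complex eigenvalues by different methods. This suggests a question: \textit{can SHB with a decaying learning rate be analyzed, like SGD, through a product of numbers?}

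We show that it can. If the learning rate never increases, the solutions we need satisfy
\[
|x_{t+1}|\le r_t|x_t|+\sqrt2\,\beta^{t/2},
\]
where $r_t$ is any upper bound on the spectral radius of step $t$. The bias bound and the variance bound come from two choices of $r_t$.

\subsection{Our Contributions}
\begin{enumerate}
\item We prove the inequality above in a few lines (Lemma~\ref{lem:key}). It replaces the Jordan decompositions, the non-commutative binomial expansion, the spectral radius formulas and the stagewise norm bounds of the original proof.
\item We deduce the main theorem of \citet{pan2024} at full strength (Corollary~\ref{cor:step}). No outside result is used.
\item The same argument gives a sharper bound and does not need a piecewise constant schedule (Theorem~\ref{thm:main}).
\end{enumerate}

\section{Related Work}

\paragraph{SGD + learning rate schedules:}
\citet{ge} proved that step decay brings the last iterate of SGD within a logarithmic factor of the minimax rate for least squares. \citet{eigencurve} and \citet{wu} refined this analysis. We borrow three standard devices from this literature: the bias-variance decomposition, the damping of each noise term by the stage that follows it, and a telescoping sum of contraction factors.

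\paragraph{SGD + HB + learning rate schedules:}
The closest work is \citet{pan2024}, to whom the result is due. We know of no other proof of their theorem. \citet{zhang} study SHB with step decay in high dimension, again by estimating products of $2\times2$ matrices. \citet{dang} give a simpler, stage-by-stage analysis of a different multistage method, in which the momentum factor and the stage length also change. Their main multistage bound uses a weaker noise assumption and large batches. It requires $T=\Omega(\kappa^{3/2})$ and its noise term depends polynomially on $\kappa$, so it does not imply the theorem considered here.

\paragraph{Quadratic invariants:}
With a constant learning rate, each step multiplies $x_t^2-x_{t+1}x_{t-1}$ by $\beta$. This Cassini-type identity is classical. \citet{merkulov} use it to build a Lyapunov function for heavy ball with fixed parameters, and \citet{orvieto2023,orvieto2026} uses related invariants of the Verlet integrator. In the theory of orthogonal polynomials the same expression is the Tur\'an determinant, a standard tool for recurrences with varying coefficients \citep{berg,swiderski}. Recurrences with monotone coefficients are also studied by \citet{kreimer}. Our step is to normalize this invariant so that it is monotone in the learning rate, and to use it as a one-sided bound even where it is indefinite.

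\section{Main Theory}

\subsection{Problem Setup}

The setting is that of \citet{pan2024}. The objective on $\mathbb R^d$ is
\[
f(\bw)=\EE_\xi[f(\bw,\xi)],\qquad f(\bw,\xi)=\tfrac12\bw^\top\bH(\xi)\bw-\bb(\xi)^\top\bw .
\]
Its Hessian $\bH=\EE_\xi[\bH(\xi)]$ has smallest eigenvalue $\mu>0$ and largest eigenvalue $L$. We write $\kappa=L/\mu$, and $\bw_*$ for the minimizer. Iteration $t$ draws samples $\xi_{t,1},\dots,\xi_{t,M}$, whose gradient noises are $\bn_{t,i}=\nabla f(\bw_t)-\nabla_\bw f(\bw_t,\xi_{t,i})$. Three assumptions are in force throughout.

\begin{assumption}[Independence]
The vectors $\bn_{t,i}$ are pairwise independent.
\end{assumption}
\begin{assumption}[Zero mean]
$\EE[\bn_{t,i}]=\mathbf 0$.
\end{assumption}
\begin{assumption}[Anisotropy]
$\EE[\bn_{t,i}\bn_{t,i}^\top]\preceq\sigma^2\bH$.
\end{assumption}

We use them only through their consequence for the minibatch noise $\bn_t=\frac1M\sum_i\bn_{t,i}$:
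\begin{equation}\label{eq:noise}
\EE[\bn_t\bn_k^\top]=\mathbf 0\quad(t\ne k),\qquad \EE[\bn_t\bn_t^\top]\preceq\frac{\sigma^2}{M}\bH .
\end{equation}

\subsection{Acceleration with Decaying Learning Rates}\label{sec:acc}

SHB starts from $\bw_0$ and $\bv_0=\mathbf 0$. With deterministic learning rates $\eta_t$, it iterates
\begin{equation}\label{eq:shb}
\bv_{t+1}=\beta\bv_t+\frac{\eta_t}{M}\sum_{i=1}^M\nabla_\bw f(\bw_t,\xi_{t,i}),\qquad \bw_{t+1}=\bw_t-\bv_{t+1}.
\end{equation}
We first state the result in terms of the properties of the schedule that the proof uses.

\begin{theorem}\label{thm:main}
Let $\kappa\ge4$, $\beta=(1-1/\sqrt\kappa)^2$ and $C\ge1$. Let $T\ge2$ and $K$ be integers with
\begin{equation}\label{eq:K}
8C\sqrt\kappa\,\ln T\le K\le T .
\end{equation}
Suppose that the learning rates $\eta_0\ge\eta_1\ge\dots\ge\eta_{T-1}>0$ have
\begin{enumerate}
\item[(i)] a large start: $\eta_t=1/L$ for $t<K$;
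\item[(ii)] slow decay: $\eta_{t+K}\ge\eta_t/C$ for $t<T-K$;
\item[(iii)] a small end: $\eta_{T-K}\le C/(LK\sqrt\kappa)$.
\end{enumerate}
Then the last iterate of \eqref{eq:shb} satisfies
\[
\EE[f(\bw_T)-f(\bw_*)]\le 32\,T^2e^{-2K/\sqrt\kappa}\;\EE[f(\bw_0)-f(\bw_*)]+\frac{32\,Cd\sigma^2}{MK}.
\]
\end{theorem}

Step decay splits the $T$ iterations into $n=T/K$ stages of length $K$, and uses a constant learning rate $\eta'_\ell$ in stage $\ell=1,\dots,n$. For this schedule we obtain the original statement.

\begin{corollary}[Theorem 2 of \citealp{pan2024}]\label{cor:step}
Let $\kappa\ge4$ and $\beta=(1-1/\sqrt\kappa)^2$. Run \eqref{eq:shb} with step decay, where
\begin{gather}
\eta'_\ell=\frac1{LC^{\ell-1}},\qquad K=\frac{T}{\log_C(T\sqrt\kappa)},\label{eq:sched}\\
1<C\le T\sqrt\kappa,\qquad \frac{T}{\ln(2^{14}T^8)\,\ln(2^6T^4)\,\log_C(T^2)}\ge2C\sqrt\kappa .\label{eq:T}
\end{gather}
Then
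\begin{align*}
\EE[f(\bw_T)-f(\bw_*)]\le{}&\EE[f(\bw_0)-f(\bw_*)]\exp\Big(15\ln2+2\ln T+2\ln\kappa-\frac{2T}{\sqrt\kappa\log_C(T\sqrt\kappa)}\Big)\\
&+\frac{4096\,C^2d\sigma^2}{MT}\ln^2(2^6T^4)\,\log_C^2(T\sqrt\kappa).
\end{align*}
\end{corollary}

As in the original algorithm, the number of stages and their length are integers. Remark~\ref{rem:round} shows that a rounded schedule exists whenever \eqref{eq:T} holds. Theorem~\ref{thm:main} gives more than the corollary states: the bias prefactor is $32T^2$ in place of $2^{15}T^2\kappa^2$, and the variance term is $32\,Cd\sigma^2\log_C(T\sqrt\kappa)/(MT)$.

The proof rests on the form
\[
\Phi_c(x,y)=\frac{x^2+\beta y^2}{c}-xy,\qquad c=1+\beta-\eta\lambda .
\]
A noiseless step with learning rate $\eta$ multiplies $\Phi_c$ by exactly $\beta$. Lowering $\eta$ raises $c$, which cannot increase $\Phi_c$. So the form stays below $\beta^t$ along the whole run, and factoring it gives the first-order inequality of the introduction. What remains is the usual calculation for SGD. Appendix~\ref{app:proof} contains the complete proof.

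\section{Conclusion}

When the learning rate never increases, heavy ball on a quadratic is controlled by a product of scalar contraction factors. This gives a short proof of the theorem of \citet{pan2024}. For a fixed decay factor, it also shows that the accelerated bias is compatible with a variance of $\mathcal O(d\sigma^2\log T/(MT))$, the order that \citet{ge} obtained for step decay without momentum.

\appendix

\section{Proof for Section~\ref{sec:acc}: Acceleration with Decaying Learning Rates}\label{app:proof}

Appendix~\ref{app:decomp} reduces the excess risk to a scalar recurrence, and Appendix~\ref{app:key} bounds its solutions. Appendix~\ref{app:main} applies this bound to the bias and the variance. Appendix~\ref{app:cor} specializes to step decay. Throughout,
\[
q=\sqrt\beta=1-1/\sqrt\kappa\in[\tfrac12,1).
\]

\subsection{Bias-Variance Decomposition}\label{app:decomp}

For an eigenvalue $\lambda$ of $\bH$, put $a_k=\eta_k\lambda$ and consider
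\begin{equation}\label{eq:rec}
x_{k+1}=(1+\beta-a_k)\,x_k-\beta x_{k-1}.
\end{equation}
Let $B$ be the value of $x_T$ when the recurrence starts from $(x_{-1},x_0)=(1,1)$. For $0\le t<T$, let $G_t$ be the value of $x_T$ when it starts from $(x_t,x_{t+1})=(0,1)$. These are deterministic numbers that depend on $\lambda$.

\begin{lemma}[Bias-variance decomposition]\label{lem:decomp}
With maxima taken over the eigenvalues of $\bH$,
\[
\EE[f(\bw_T)-f(\bw_*)]\le2\Big(\max_\lambda B^2\Big)\EE[f(\bw_0)-f(\bw_*)]+\frac{d\sigma^2}{M}\max_\lambda\sum_{t=0}^{T-1}a_t^2G_t^2 .
\]
\end{lemma}

\begin{proof}
Let $\bu$ be a unit eigenvector for $\lambda$, and set $\bw_{-1}=\bw_0$. Put $z_t=\sqrt\lambda\,\bu^\top(\bw_t-\bw_*)$ and $\zeta_t=\bu^\top\bn_t/\sqrt\lambda$. The minibatch gradient is $\bH(\bw_t-\bw_*)-\bn_t$, and $\bv_t=\bw_{t-1}-\bw_t$. So \eqref{eq:shb} gives
\[
z_{t+1}=(1+\beta-a_t)z_t-\beta z_{t-1}+a_t\zeta_t,
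\qquad\text{and by linearity}\qquad
z_T=Bz_0+\sum_{t=0}^{T-1}a_tG_t\zeta_t .
\]
By \eqref{eq:noise}, $\EE[\zeta_t\zeta_k]=0$ for $t\ne k$ and $\EE[\zeta_t^2]\le\sigma^2/M$. Since $\frac12(x+y)^2\le x^2+y^2$,
\[
\tfrac12\EE[z_T^2]\le B^2\,\EE[z_0^2]+\frac{\sigma^2}{M}\sum_{t=0}^{T-1}a_t^2G_t^2 .
\]
Sum over an orthonormal eigenbasis. The terms $\frac12z_t^2$ add up to $f(\bw_t)-f(\bw_*)$.
\end{proof}

\subsection{Bounding $|x_m|$ with a Product of Scalars}\label{app:key}

\begin{lemma}[Key bound]\label{lem:key}
Let $1\ge a_0\ge\dots\ge a_{m-1}\ge0$, and let $(x_k)$ solve \eqref{eq:rec} with $x_0=1$ and $x_{-1}\in\{0,1\}$. Suppose that $r_0,\dots,r_{m-1}$ satisfy
\begin{equation}\label{eq:r}
r_k\ge q,\qquad (1-r_k)(1-\beta/r_k)\le a_k .
\end{equation}
Then
\begin{enumerate}
\item[(a)] $|x_m|\le(1+3m)\,r_0\cdots r_{m-1}$;
\item[(b)] $|x_m|\le4\sqrt\kappa\;r_0\cdots r_{m-1}$, if in addition every $r_k\ge(1+q)/2$.
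\end{enumerate}
\end{lemma}

\begin{proof}
The numbers $c_k=1+\beta-a_k$ lie in $[\beta,2]$ and are nondecreasing. Recall that $\Phi_c(x,y)=(x^2+\beta y^2)/c-xy$. Multiplying $x_{k+1}+\beta x_{k-1}=c_kx_k$ by $(x_{k+1}-\beta x_{k-1})/c_k$ gives
\[
\frac{x_{k+1}^2-\beta^2x_{k-1}^2}{c_k}=x_{k+1}x_k-\beta x_kx_{k-1},
\qquad\text{that is,}\qquad
\Phi_{c_k}(x_{k+1},x_k)=\beta\,\Phi_{c_k}(x_k,x_{k-1}).
\]
The initial value $\Phi_{c_0}(x_0,x_{-1})$ is $1/c_0$ or $a_0/c_0$, so it is at most $1/\beta$. Since $\Phi_c$ is nonincreasing in $c$, induction gives $\Phi_{c_k}(x_{k+1},x_k)\le\beta^k$.

The second condition in \eqref{eq:r} says that $c_k\le r_k+\beta/r_k$. Therefore
\[
\big(|x_{k+1}|-r_k|x_k|\big)\Big(|x_{k+1}|-\frac{\beta}{r_k}|x_k|\Big)
\le x_{k+1}^2-c_kx_{k+1}x_k+\beta x_k^2=c_k\Phi_{c_k}(x_{k+1},x_k)\le2\beta^k .
\]
As $r_k\ge q$, the second factor on the left is at least the first. So the first factor is at most $\sqrt{2\beta^k}$, which means
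\[
|x_{k+1}|\le r_k|x_k|+\sqrt2\,q^k .
\]
Divide by $r_0\cdots r_k$ and sum over $k<m$:
\[
\frac{|x_m|}{r_0\cdots r_{m-1}}\le1+\sqrt2\sum_{k=0}^{m-1}\frac{q^k}{r_0\cdots r_k}.
\]
Each summand is at most $1/q\le2$, which gives (a). If every $r_k\ge p=(1+q)/2$, the sum is at most $\sum_{k\ge0}q^k/p^{k+1}=1/(p-q)=2\sqrt\kappa$, which gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Fix an eigenvalue $\lambda$. The sequence $a_k=\eta_k\lambda$ is nonincreasing and lies in $(0,1]$. By Lemma~\ref{lem:decomp}, it suffices to show that $|B|\le4Te^{-K/\sqrt\kappa}$ and $\sum_ta_t^2G_t^2\le32C/K$.

\medskip\noindent\textbf{(1) The bias term.}
For $k<K$, (i) gives $a_k\ge1/\kappa=(1-q)^2$, so $r_k=q$ satisfies \eqref{eq:r}. For $k\ge K$ take $r_k=1$. Lemma~\ref{lem:key}(a) gives
\[
|B|\le(1+3T)\,q^K\le4Te^{-K/\sqrt\kappa}.
\]

\noindent\textbf{(2) The variance term.}
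Define
\[
h_k=\frac{\sqrt\kappa}{2}\min\Big(a_k,\frac1\kappa\Big),\qquad P_t=\prod_{k=t+1}^{T-1}(1-h_k),
\]
and take $r_k=1-h_k\ge(1+q)/2$. This satisfies \eqref{eq:r}, because $h_k(1-\beta/r_k)\le h_k(1-\beta)\le2h_k/\sqrt\kappa\le a_k$. Lemma~\ref{lem:key}(b), applied to $a_{t+1},\dots,a_{T-1}$, gives $|G_t|\le4\sqrt\kappa\,P_t$. We claim that
\begin{equation}\label{eq:claim}
\kappa a_t^2P_t\le\frac{2C}{K}\,h_t\qquad(0\le t<T).
\end{equation}
When $a_t\le1/\kappa$ we have $\kappa a_t^2=4h_t^2$, and the claim reads $h_tP_t\le C/(2K)$. Note also that \eqref{eq:K} gives $\sqrt\kappa\le C\sqrt\kappa\le K\le T$.

If $t\ge T-K$, then (iii) gives $a_t\le C/(K\sqrt\kappa)\le1/\kappa$. Hence $h_tP_t\le h_t\le C/(2K)$.

If $t<T-K$, then (ii) gives $h_k\ge h_t/C$ for $t<k\le t+K$, so $P_t\le e^{-Kh_t/C}$.
\begin{itemize}
\item For $a_t\le1/\kappa$, the inequality $ye^{-y}\le\frac12$ gives $h_tP_t\le C/(2K)$.
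\item For $a_t>1/\kappa$, we have $h_t=1/(2\sqrt\kappa)$, so $P_t\le T^{-4}$ by \eqref{eq:K}. Also $\kappa a_t^2\le\kappa=2\kappa^{3/2}h_t\le2T^3h_t$. Hence $\kappa a_t^2P_t\le2h_t/T\le2Ch_t/K$.
\end{itemize}
This proves \eqref{eq:claim}. Finally, $h_tP_t=P_t-P_{t-1}$ telescopes and $P_{T-1}=1$, so
\[
\sum_{t=0}^{T-1}a_t^2G_t^2\le16\sum_{t=0}^{T-1}\kappa a_t^2P_t^2\le\frac{32C}{K}\sum_{t=0}^{T-1}h_tP_t\le\frac{32C}{K}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:step}}\label{app:cor}

\begin{proof}
Put $\nu=\log_C(T\sqrt\kappa)\ge1$. Condition \eqref{eq:T} requires $T\ge2$, since its denominator vanishes at $T=1$. Then $C\log_C(T^2)\ge2\ln T\ge1$, so \eqref{eq:T} gives $T\ge\sqrt\kappa$, that is, $\nu\le\log_C(T^2)$. Using \eqref{eq:T} again,
\begin{equation}\label{eq:long}
T/\nu\ge2C\sqrt\kappa\,\ln(2^{14}T^8)\ln(2^6T^4)\ge64\,C\sqrt\kappa\,\ln T .
\end{equation}
Thus $K=T/\nu$ satisfies \eqref{eq:K}. The schedule \eqref{eq:sched} is $\eta_t=C^{-\lfloor t/K\rfloor}/L$, which satisfies (i) and (ii). It satisfies (iii) because $\eta_{T-K}=C^{1-\nu}/L=C/(LT\sqrt\kappa)$. Theorem~\ref{thm:main} now gives
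\[
\EE[f(\bw_T)-f(\bw_*)]\le32\,T^2e^{-2T/(\nu\sqrt\kappa)}\,\EE[f(\bw_0)-f(\bw_*)]+\frac{32\,C\nu\,d\sigma^2}{MT}.
\]
The corollary follows, since $32\le2^{15}\kappa^2$ and $32\,C\nu\le4096\,C^2\nu^2\ln^2(2^6T^4)$.
\end{proof}

\begin{remark}[Existence of the schedule]\label{rem:round}
Suppose that \eqref{eq:T} holds but $\nu$ or $T/\nu$ is not an integer. Take $K=\lfloor T/\lceil\nu\rceil\rfloor$ and $\eta_t=C^{-\lfloor t/K\rfloor}/L$. By \eqref{eq:long} and $\nu\ge1$, each rounding loses at most a factor of $2$. Hence $K\ge T/(4\nu)$, and \eqref{eq:K} holds. Conditions (i) and (ii) are immediate, and (iii) holds because $\lfloor T/K\rfloor\ge\nu$. So Theorem~\ref{thm:main} applies with this $K$.
\end{remark}

\end{document}
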